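\documentclass{article}

\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tabularx}
\usepackage{xcolor}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\NP}{$\mathcal{NP}$}
\newcommand{\mb}{\textsc{$\epsilon$-Matrix Bipartition}}
\newcommand{\clique}{\textsc{Clique}}
\newcommand{\rr}{{\color{red}\mathsf{r}}}
\newcommand{\bb}{{\color{blue}\mathsf{b}}}
\newcommand{\problem}[3]{%
  \par\medskip\noindent
  \begin{tabularx}{\linewidth}{@{\hspace{1.5em}}lX}
    \multicolumn{2}{@{\hspace{1.5em}}l}{#1}\\
    \textbf{Input:} & #2\\
    \textbf{Question:} & #3
  \end{tabularx}\par\medskip}

\begin{document}

\title{A short NP-completeness proof for sparse matrix bipartitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
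\maketitle

\begin{abstract}
Sparse matrix bipartitioning asks for a division of the nonzeros of a matrix
into two parts, balanced up to a tolerance $\epsilon$, that cuts few rows and
columns. Knigge and Bisseling proved that this problem is \NP-complete. We give
a short proof of their theorem by a single reduction from \clique. The
reduction appends all-ones columns and an identity block to the incidence
matrix of the graph, and its correctness follows from one count.

The proof gives \NP-completeness for every fixed $\epsilon\in[0,1)$ for which
the maximum part size can be computed in polynomial time, including every
rational $\epsilon$. For an arbitrary real $\epsilon\in[0,1)$, where the
problem need not be decidable, it gives \NP-hardness under Turing reductions.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When two processors multiply a sparse matrix by a vector, each takes a share of
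the nonzeros. The shares should be of similar size, and every row or column
that is spread over both processors costs one word of communication. The number
of such rows and columns is the \emph{communication volume}. Minimizing it
under a load balance constraint is the sparse matrix bipartitioning problem.

Knigge and Bisseling~\cite{knigge20} proved that this problem is \NP-complete
for a fixed allowed imbalance $\epsilon\in[0,1)$. They start from the hardness
of $\epsilon$-balanced graph bisection~\cite{garey76,bui92} and make two
reductions. The first replaces each vertex by a large clique, and requires
showing that in an optimal edge partitioning every clique has a dominating
color and that these colors are balanced. The second subdivides all edges to
obtain a bipartite graph, and requires a recoloring argument. A graph $(V,E)$
becomes a matrix with $\Theta(|V|^3|E|^4)$ nonzeros.

Papp, Anegg, and Yzelman~\cite{papp23} gave another route in their work on
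hypergraph partitioning. They reduce from \textsc{Smallest $p$-Edge Subgraph},
a generalization of \clique. Each edge of the input graph becomes a block that
is too expensive to split, each vertex becomes a hyperedge, and two further
large blocks force a prescribed number of edge blocks to one side. To reach
the hypergraphs that arise from matrices, they replace the blocks by grid
gadgets and bound the cost of splitting these. Their construction also yields
conditional inapproximability results, which we do not pursue.

The contribution of this paper is a proof that needs one reduction from
\clique, no gadgets for individual vertices or edges, and no recoloring. A
vertex is a row, an edge is a column with two nonzeros, and the matrix has
$O(|V|^2)$ nonzeros in total.

The underlying idea is known: $k$ vertices can cut off $\binom{k}{2}$ edges
only if they form a clique. Marx~\cite{marx06} used this for vertex separation
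problems. Van Bevern, Feldmann, Sorge, and
Such\'y~\cite[Section~2.1]{bevern15} adapted his reduction to vertex bisection,
by subdividing the edges, making the original vertices pairwise adjacent, and
adding a disjoint clique as a counterweight. Our construction is a matrix
analogue of theirs. Forcing one common color into the row of every vertex, and
padding with isolated elements, both have counterparts in~\cite{papp23}. What
we add is the observation that nothing in the matrix has to be protected from
being cut: the count in Proposition~\ref{prop:sound} deals with all ways of
cutting at once.

Section~\ref{sec:np} contains the definitions and the proof, followed by remarks
on the imbalance parameter. Section~\ref{sec:concl} draws conclusions.

\section{Hardness results}
\label{sec:np}

\subsection{Preliminaries}
\label{sec:prelim}

Fix $\epsilon\in[0,1)$. We view a bipartitioning of a matrix as a coloring of
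its nonzeros in red and blue. A row or column is \emph{cut} if it contains both
colors, and the \emph{volume} of the coloring is the number of cut rows plus the
number of cut columns. A coloring of a matrix with $z$ nonzeros is
\emph{balanced} if neither color is used more than
\[
  L(z)=\left\lfloor (1+\epsilon)\frac{z}{2}\right\rfloor
\]
times. The decision problem of~\cite{knigge20} is the following.

\problem{\mb}{A matrix $A$ and an integer $M$.}
{Does $A$ have a balanced coloring of volume at most $M$?}

To check a solution, one must be able to evaluate the balance constraint. We
call $\epsilon$ \emph{efficiently computable} if $L(z)$ can be computed in time
polynomial in $z$. Every rational $\epsilon$ has this property. We use it only
to bound running times, and we treat the remaining real values in
Section~\ref{sec:eps}.

The only outside result we need is that the following problem is
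\NP-complete~\cite{karp72}.

\problem{\clique}{A simple graph $G=(V,E)$ and an integer $k$.}
{Does $G$ have $k$ pairwise adjacent vertices?}

We assume that $2\le k<|V|$, since the other cases are trivial to decide.

\subsection{\texorpdfstring{\mb{} is \NP-Complete}{Matrix Bipartition is NP-Complete}}
\label{sec:proof}

The plan is as follows. We take the incidence matrix of $G$ and allow volume
$k$. We append more than $k$ all-ones columns, so that one of them stays uncut,
say red. Every row with a blue nonzero is then cut. Finally, we pad the matrix
so that balance requires $k(k-1)$ blue nonzeros outside the padding. Only a
clique will have room for that many.

Fix an integer constant $c\ge 2/(1-\epsilon)$, and note that $c\ge2$.

\begin{definition}
\label{def:matrix}
Given $(G,k)$, let $B$ be the $|V|\times|E|$ incidence matrix of $G$, so that
$B_{ve}=1$ if $v\in e$ and $B_{ve}=0$ otherwise. Let $J$ be the $|V|\times ck$
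all-ones matrix. Put
\[
  h=2|E|+ck|V|,\qquad U=h-k(k-1),\qquad
  z=\left\lceil\frac{2U}{1+\epsilon}\right\rceil,
\]
and define
\[
  A(G,k)=\begin{pmatrix} B & J & 0\\ 0 & 0 & I\end{pmatrix},
\]
where $I$ is the identity matrix of order $z-h$.
\end{definition}

The order of $I$ is positive. Indeed, $(1-\epsilon)h/2\ge k|V|>k(k-1)$, so
$U>(1+\epsilon)h/2$ and hence $z>h$. The blocks $B$ and $J$ together have $h$
nonzeros, so $A(G,k)$ has $z$ nonzeros. Since $0\le\epsilon<1$, the choice of
$z$ gives
\begin{equation}
\label{eqn:size}
  z\le 2U \qquad\text{and}\qquad U\le(1+\epsilon)\frac{z}{2}<U+1.
\end{equation}
Thus a coloring of $A(G,k)$ is balanced exactly when each color is used at most
$U$ times. Figure~\ref{fig:example} shows an example.

\begin{figure}[ht]
\[
\begin{array}{c|ccccc|cccccc|c}
  & 12 & 13 & 23 & 24 & 34 & \multicolumn{6}{c|}{J} & \\ \hline
1 & \bb & \bb & \cdot & \cdot & \cdot & \rr&\rr&\rr&\rr&\rr&\rr & \\
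2 & \bb & \cdot & \bb & \rr & \cdot & \rr&\rr&\rr&\rr&\rr&\rr & \\
3 & \cdot & \bb & \bb & \cdot & \rr & \rr&\rr&\rr&\rr&\rr&\rr & \\
4 & \cdot & \cdot & \cdot & \rr & \rr & \rr&\rr&\rr&\rr&\rr&\rr & \\ \hline
  & \multicolumn{5}{c|}{} & \multicolumn{6}{c|}{} & {\color{blue}I_{22}}
\end{array}
\]
\caption{The matrix $A(G,3)$ of a graph with four vertices and five edges, for
$\epsilon=0$ and $c=2$. The clique $\{1,2,3\}$ gives a coloring with 28 red (r)
and 28 blue (b) nonzeros, the identity block being blue. Only rows 1, 2, and 3
are cut.}
\label{fig:example}
\end{figure}

\begin{proposition}
\label{prop:complete}
If $G$ has a clique of size $k$, then $A(G,k)$ has a balanced coloring of volume
at most $k$.
\end{proposition}

\begin{proof}
Color blue the block $I$ and the $k(k-1)$ nonzeros in the columns of the
$\binom{k}{2}$ clique edges. Color all other nonzeros red. No column is cut,
and only the $k$ rows of the clique vertices are cut. There are $U$ red
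nonzeros and, by~\eqref{eqn:size}, $z-U\le U$ blue ones.
\end{proof}

For the converse, we count the blue nonzeros row by row.

\begin{proposition}
\label{prop:sound}
If $A(G,k)$ has a balanced coloring of volume at most $k$, then $G$ has a clique
of size $k$.
\end{proposition}

\begin{proof}
The block $J$ has more than $k$ columns, so one of them is not cut. By symmetry
we may assume that it is red. At most $U$ nonzeros are red, so $B$ and $J$
together contain at least $h-U=k(k-1)$ blue nonzeros.

Let $S\subseteq V$ be the set of vertices whose rows contain a blue nonzero, and
let $s=|S|$. These rows also meet the red column, so they are all cut. Hence
$s\le k$, and at most $k-s$ columns are cut.

Let $v\in S$, and let $d(v)\le s-1$ be its number of neighbors in $S$. At most
$k-s$ blue nonzeros of row $v$ lie in cut columns. Any other blue nonzero of
row $v$ lies in an entirely blue column, which has all its nonzeros in rows of
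$S$. This is not a column of $J$, because $s\le k<|V|$. It is therefore the
column of one of the $d(v)$ edges joining $v$ to another vertex of $S$. Summing
over the rows gives
\begin{equation}
\label{eqn:count}
  k(k-1)\;\le\;\sum_{v\in S}\bigl(d(v)+k-s\bigr)\;\le\;s(k-1)\;\le\;k(k-1).
\end{equation}
So equality holds throughout. As $k\ge2$, this means that $s=k$ and that
$d(v)=s-1$ for every $v\in S$. Thus $S$ is a clique of size $k$.
\end{proof}

The theorem of Knigge and Bisseling follows.

\begin{theorem}
\label{thm:main}
\mb{} is \NP-complete for every fixed efficiently computable
$\epsilon\in[0,1)$, and in particular for every rational $\epsilon\in[0,1)$.
\end{theorem}

\begin{proof}
The balance and volume of a coloring can be checked in polynomial time, so the
problem is in \NP. The matrix $A(G,k)$ has $z\le2U=O(|V|^2)$ nonzeros and no
empty rows or columns. Since $z$ is the least integer with $L(z)\ge U$, we can
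find it and build the matrix in polynomial time. By
Propositions~\ref{prop:complete} and~\ref{prop:sound}, the map
$(G,k)\mapsto(A(G,k),k)$ reduces \clique{} to \mb.
\end{proof}

\subsection{Remarks on the imbalance parameter}
\label{sec:eps}

The proof of Theorem~\ref{thm:main} is complete. We add two remarks on other
ways of reading the balance constraint.

\paragraph{Rounding.}
The optimization problem in~\cite{knigge20} uses the bound
$(1+\epsilon)\lceil z/2\rceil$, and the hardness proof there takes
$(1+\epsilon)z/2$ to be an integer. For rational $\epsilon$, our instances can
be made to fit all these conventions at once. Write $1+\epsilon=a/b$ with
positive integers $a$ and $b$, and add isolated vertices to $G$ until
$|V|\equiv1\pmod a$. This does not affect the existence of a clique of size
$k\ge2$. The proof remains valid if $J$ has more than $ck$ columns, with $h$
still counting the nonzeros of $B$ and $J$. Each extra column increases $U$ by
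$|V|$, so fewer than $a$ extra columns make $U$ divisible by $a$. Then
$z=2b(U/a)$ is even, and $(1+\epsilon)z/2=U$ exactly.

\paragraph{Arbitrary real values.}
Propositions~\ref{prop:complete} and~\ref{prop:sound} hold for every real
$\epsilon\in[0,1)$. The reduction evaluates $L$ only to find $z$, and an oracle
for \mb{} can do this instead. For integers $u<t\le2u$, take a matrix with two
rows that have $u$ and $t-u$ nonzeros in disjoint sets of columns. As $L(t)<t$,
it has a balanced coloring of volume $0$ if and only if $u\le L(t)$. Asking
this for $u=U$ and $t=U+1,\dots,2U$ reveals $z$ as the first $t$ with a
positive answer. Hence \mb{} is \NP-hard under polynomial-time Turing
reductions for every real $\epsilon\in[0,1)$.

Membership in \NP, on the other hand, cannot hold for all real $\epsilon$. The
same two-row instances determine $L(t)$ for each even $t$, and thus determine
$\epsilon$ to within $2/t$. So the problem is undecidable when $\epsilon$ is
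not a computable number, and some computability assumption is implicit in the
statement of~\cite{knigge20} as well.

\section{Conclusions and future work}
\label{sec:concl}

We have derived the \NP-completeness of sparse matrix bipartitioning directly
from that of \clique, for every efficiently computable imbalance
$\epsilon\in[0,1)$. The imbalance affects only the sizes of the all-ones block
and the identity block, and the combinatorial content is the single
count~\eqref{eqn:count}.

The intermediate problem of~\cite{knigge20}, \textsc{$\epsilon$-Graph
Edge-Bisection}, asks for a balanced coloring of the edges of a graph in which
at most $M$ vertices meet both colors. Reading rows and columns as vertices and
nonzeros as edges, Theorem~\ref{thm:main} shows that this problem is also
\NP-complete for the same values of $\epsilon$, even on bipartite graphs.

Our matrices contain long rows and columns, whereas many matrices in
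applications have only a few nonzeros in each. It would be interesting to find
an equally short hardness proof for matrices with a bounded number of nonzeros
per row and column.

\end{document}
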